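# POINTWISE OPTIMAL UNCERTAINTY QUANTIFICATION FOR REGRESSION OVER ARBITRARY PARAMETER CLASSES

Claude

*Autonomous unpublished manuscript*

In high-dimensional linear regression, confidence balls of oracle size are known to exist under the excessive bias restriction. We allow the coverage class to be arbitrary. For every design and every class, we construct one ball whose radius at each parameter is governed by the oracle rate and an explicit energy functional. A lower bound in terms of the same functional holds at every parameter, for every confidence ball. This yields a condition that is strictly weaker than the excessive bias restriction and suffices for oracle size with exponential probability bounds. It is also necessary, up to a change of the noise level by any factor above $\sqrt2$.

**1. Introduction.** Let $Y=X\theta+\sigma\varepsilon$, where $X$ is an arbitrary nonzero $n\times p$ matrix, $\varepsilon\sim N_n(0,\mathrm I)$ and $\sigma$ is known. The mean $X\theta$ can be estimated at the oracle rate, which balances sparse approximation error against model complexity. A confidence ball of that size cannot in general cover all parameters; see Li [14] and Baraud [1].

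Belitser and Ghosal [2] obtained, for every design, an empirical Bayes ball that has oracle size everywhere and covers under the excessive bias restriction (EBR). Belitser and Nurushev [3, 4] proved such results with exponential probability bounds, for general projection structures and noise. They also gave a ball that needs no restriction, at the cost of the fourth root of the dimension in the radius. Lower bounds come from the link with testing developed by Robins and van der Vaart [18] and Cai and Low [9]. In sparse models they concern particular classes and designs, as in Nickl and van de Geer [17] and Castillo and Szabó [11]. The general problem, formulated in Section 2.5 of [3], is to find the smallest radius and the largest coverage class.

We solve this problem for Gaussian noise and exponential probability bounds, up to a constant factor in the noise level. Neither the design nor the class needs any structure. Theorems 1 and 2 bound the radius from above and below at each parameter. Theorem 3 characterizes the classes that admit oracle size. Theorem 4 recovers the coverage and size conclusions of [2] as a special case and extends them to classes far outside the EBR.

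The main step is a converse to the second moment method, the usual source of lower bounds in Gaussian testing (Ingster and Suslina [13]). If no prior on a set has a small second moment, then a certain Bayes factor detects every point of that set. The proof uses Borell's reverse hypercontractivity [8], which Liu, van Handel and Verdú [15] applied to converses in testing. Bayes factors with optimal worst-case growth appear in Grünwald, de Heide and Koolen [12]. The sharpness of capacity bounds for hitting probabilities, as in Benjamini, Pemantle and Peres [5], is an analogous phenomenon.

Section 2 contains the construction, Section 3 the results and Section 4 a discussion. The proofs occupy Sections 5–9.

**2. Setup and construction.**

*2.1. The oracle rate.* We rescale so that $\sigma=1$, and put $V=\mathrm{col}(X)$, $N=\dim V$ and $\mu=X\theta$. By sufficiency we may project $Y$ onto $V$. Thus $Y=\mu+\varepsilon$ under $P_\mu$, where $\varepsilon$, like $Z$ below, is standard normal in $V$. A coverage class is any nonempty set $\Theta\subseteq V$, and $B(\nu,\rho)$ denotes a closed Euclidean ball.

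Let $\mathcal I$ consist of the nonempty sets $I\subseteq\{1,\dots,p\}$ that index linearly independent columns. Write $L_I$ for their span, $H_I$ for the projection onto it, and $\Lambda_I=|I|\log(ep/|I|)$. For $I,J\in\mathcal I$ there is $U\in\mathcal I$ with
$$L_U=L_I+L_J,\qquad \Lambda_U\le\Lambda_I+\Lambda_J. \tag{2.1}$$

A $\tau$-oracle of $\mu$ is a minimizer of $\|\mu-H_I\mu\|^2+\tau\Lambda_I$ over $\mathcal I$. The minimum for $\tau=1$ is the squared oracle rate $r^2(\mu)$, and $r^2(\mu)\ge\log(ep)\geq 1$. The EBR class is
$$\Theta_{eb}(t,\tau)=\{\mu:\ \|\mu-H_J\mu\|^2\le t\Lambda_J\text{ for some $\tau$-oracle $J$ of }\mu\}.$$

*2.2. Energy and deception radius.* For $\gamma>0$, define the energy of a probability measure $\pi$ on $V$ by
$$\mathcal E_\gamma(\pi)=\log\iint e^{\gamma\langle u,u'\rangle}\,d\pi(u)\,d\pi(u').$$
Let $\mathcal P(F)$ be the set of finitely supported probability measures on $F$, and let $\mathcal E_\gamma(F)=\inf_{\pi\in\mathcal P(F)}\mathcal E_\gamma(\pi)$. The *deception radius* of $\Theta$ at $\nu\in V$ and level $k>0$ is
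$$\Delta_\gamma(\nu,k)=\sup\Big\{\min_{u\in\operatorname{supp}\pi}\|u\|:\ \pi\in\mathcal P(\Theta-\nu),\ \mathcal E_\gamma(\pi)\le k\Big\}, \tag{2.2}$$
with $\sup\emptyset=0$. It measures how far from $\nu$ the class still contains many nearly orthogonal displacements. It is nondecreasing in $k$, and finite by Lemma 1(c).

*2.3. Bayes factor representation.* Fix $\gamma\in(0,1/2)$ and put $q=1/(2\gamma)-1>0$. For nonempty $F\subseteq V$, Lemma 2 provides a probability measure $\pi_F$ on the closure of $F$ with energy $\mathcal E_\gamma(F)$. Draw $(u,u')$ from the density $\exp\{\gamma\langle u,u'\rangle-\mathcal E_\gamma(F)\}$ with respect to $\pi_F\otimes\pi_F$, and take the law of $\gamma(u+u')$ as a prior for the mean. Its Bayes factor against the mean zero is
$$\varphi_F(z)=\iint e^{\gamma\langle u,u'\rangle-\mathcal E_\gamma(F)}\,e^{\gamma\langle u+u',z\rangle-\gamma^2\|u+u'\|^2/2}\,d\pi_F(u)\,d\pi_F(u'). \tag{2.3}$$
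We set $\varphi_\emptyset=0$. For $\nu\in V$ and $j\in\mathbb N$, let
$$F_{\nu,j}=\{u\in\Theta-\nu:\|u\|>\Delta_\gamma(\nu,j)\},\qquad T_{\nu,j}=\varphi_{F_{\nu,j}}(Y-\nu).$$
By (2.2), $\mathcal E_\gamma(F_{\nu,j})\ge j$.

*2.4. The ball.* The center is a penalized least squares fit, as in the model selection method of [2]:
$$\hat I=\operatorname*{argmin}_{I\in\mathcal I}\{\|Y-H_IY\|^2+19\Lambda_I\},\qquad\hat\mu=H_{\hat I}Y.$$
Let $\mathcal N_I$ be the integer lattice in a fixed orthonormal basis of $L_I$, and let $\hat\nu$ be the point of $\mathcal N_{\hat I}$ nearest to $\hat\mu$. Ties are broken by fixed orderings. Put $A=(2/q)\{17-\log(1-e^{-q/2})\}$. Given a confidence parameter $x\ge1$, define
$$\hat\jmath=\min\{j\ge A(\Lambda_{\hat I}+x):T_{\hat\nu,j}\le e^{j/2}\},\qquad \hat\rho=\Delta_\gamma(\hat\nu,\hat\jmath)+\|\hat\nu-\hat\mu\|. \tag{2.4}$$
We have $E_\nu T_{\nu,j}\le1$, the measures $P_\nu$ are equivalent, and the lattices are countable. Hence $\hat\jmath$ is almost surely finite by the Borel–Cantelli lemma.

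**3. Main results.** Constants never depend on $n$, $p$, $X$ or $\Theta$.

**Theorem 1.** *For $\gamma\in(0,1/2)$ there is $C=C(\gamma)\ge1$ such that, for every design, every class $\Theta$ and every $x\ge1$,*
$$\sup_{\mu\in\Theta}P_\mu\big(\mu\notin B(\hat\mu,\hat\rho)\big)\le3e^{-x}. \tag{3.1}$$
*Moreover, for every $\mu\in V$ and $y\ge x$, with $K=r^2(\mu)+y$,*
$$P_\mu\big(\hat\rho>\Delta_\gamma(\mu,CK)+C\sqrt K\big)\le3e^{-y}. \tag{3.2}$$

The lower bound holds at each point separately. It therefore applies even to a ball designed to be small at that one point.

**Theorem 2.** *Let $\gamma=1+\beta>1$, $k\ge1$ and $\nu\in V$. Let $\tilde\rho$ be the radius of any ball, possibly randomized, whose noncoverage probability is at most $\alpha$ throughout $\Theta$. Put $S=\{\tilde\rho^2<\Delta_\gamma^2(\nu,k)-10k/\beta\}$.*

(i) *If $\alpha\le1/2$, then $P_\nu(S^c)\ge e^{-k}/64$.*

(ii) *For every $\alpha$, $P_\nu(S)\le e^{-k}+10\alpha\, e^{11k/\sqrt\beta}$.*

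**Corollary 1.** *Use $\gamma=1/4$ in (2.4). There are absolute constants $a,C'\ge1$ with the following property. For every design, class $\Theta$, $x\ge12$ and $\mu\in V$ with $r^2(\mu)\le x$, there is a number $R$ such that:*

(i) *$\hat\rho\le R+C'\sqrt x$ with $P_\mu$-probability at least $1-3e^{-x}$.*

(ii) *At noise level $a$, every ball satisfying (3.1) has radius at least $R-a\sqrt x$ when the mean is $\mu$, with probability at least $1-31e^{-x/12}$.*

(iii) *Suppose that $\Theta$ is star-shaped about $\mu_0$. At noise level one, every ball satisfying (3.1) has radius at least $R/a-\sqrt x$ when the mean is $\mu_0+(\mu-\mu_0)/a$, with the same probability.*

For convex $\Theta$ and $\mu\in\Theta$ one may take $\mu_0=\mu$. The comparison is then at the same point and the same noise level.

We now turn to oracle size. Say that $\Theta$ satisfies the *energy restriction* $\mathrm{ER}(\gamma,M)$ if
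$$\Delta_\gamma^2(\nu,k)\le Mk\qquad\text{for all }\nu\in V\text{ and }k\ge r^2(\nu).$$

**Theorem 3.** (i) *If $\Theta$ satisfies $\mathrm{ER}(\gamma,M)$ with $\gamma<1/2$, then the ball (2.4) satisfies (3.1) and, with $L=C(\gamma)(1+M)$,*
$$\sup_{\mu\in V}P_\mu\big(\hat\rho^2>L(r^2(\mu)+y)\big)\le3e^{-y}\qquad\text{for all }y\ge x. \tag{3.3}$$

(ii) *Conversely, either of the following implies $\mathrm{ER}(\gamma,M)$ for every $\gamma>1$, with $M=C(\gamma)(1+L)$:*

- (a) *Some ball has coverage at least $1/2$ on $\Theta$ and satisfies (3.3) with $x=2$.*
- (b) *For each $x\ge1$, some ball satisfies (3.1) and has, for every $\mu\in V$, squared radius at most $L(r^2(\mu)+x)$ with $P_\mu$-probability at least $1/2$.*

For $c\ge1$, the condition $\mathrm{ER}(\gamma,M)$ for $\Theta$ implies $\mathrm{ER}(\gamma/c^2,c^2M)$ for $c\Theta$, because $r(c\nu)\ge r(\nu)$. So if any method achieves (a) or (b) on $\Theta$, ours achieves (3.1) and (3.3) on $c\Theta$ for every $c>\sqrt2$. The requirement in [2, 3] that $\tau$ be large is a dilation of the same kind, since $c\,\Theta_{eb}(t,\tau)=\Theta_{eb}(c^2t,c^2\tau)$.

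To describe further classes, let $Q$ be an orthogonal projection in $V$ of rank $d\ge1$. For $t,\eta>0$ put
$$r_Q^2(\mu)=\min_{I\in\mathcal I}\{\mathrm{dist}^2(Q\mu,QL_I)+\Lambda_I\},\qquad \Theta_Q(t,\eta)=\{\mu:r^2(\mu)\le td,\ r_Q^2(\mu)\ge\eta d\}.$$

**Theorem 4.** *For every design and $\gamma>0$:*

(i) *If $\gamma\tau>6$, then $\Theta_{eb}(t,\tau)$ satisfies $\mathrm{ER}(\gamma,M)$ with $M=C(\gamma,\tau)(1+t)$.*

(ii) *$\Theta_Q(t,\eta)$ satisfies $\mathrm{ER}(\gamma,M)$ with $M=M(\gamma,t,\eta)$.*

(iii) *A union of at most $(ep)^D$ classes satisfying $\mathrm{ER}(\gamma,M)$ satisfies $\mathrm{ER}(\gamma,(1+2D)M)$.*

In particular, Theorem 3(i) gives coverage and oracle size under the EBR for every $\tau>12$ and every $t$.

**4. Discussion.**

*A class beyond the EBR.* Let $X=\mathrm I_p$ with $p\ge4$, and fix $\tau>12$ and $\eta\in(0,1]$. Add to $\Theta_{eb}(1,\tau)$ all vectors supported on an interval of indices, of any length $d$ and any position, with $\eta\le\theta_i^2\le1$ on that interval.

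For $d<\log(ep)$ these vectors already lie in $\Theta_{eb}(1,\tau)$. For larger $d$ they lie in $\Theta_Q(2,\eta)$, where $Q$ projects onto the coordinates of the interval. By Theorems 3 and 4, our ball covers the enlarged class and has oracle size everywhere. Its squared radius at the origin is $O(\log p)$.

The added vectors have $\tau$-oracles of size one. An EBR class $\Theta_{eb}(t,\tau)$ containing them all therefore needs $t\ge\eta(p-1)/\log(ep)$. The unrestricted ball of [3, 4] has squared radius of order at least $\sqrt p$.

*Sharpness of Theorem 1.* The next result shows that no procedure satisfies (3.2) if $r^2$ is reduced to $o(r^2)$ inside $\Delta_\gamma$, or if $\gamma>1/2$.

**Proposition 1.** *Let $X=\mathrm I_p$. Consider either*

- (a) *$\gamma>0$ and $k(\mu)=\gamma r^2(\mu)/2$, or*
- (b) *$\gamma>1/2$ and $k(\mu)=Cr^2(\mu)$, with any fixed $C>0$.*

*For arbitrarily large $p$ there are $\Theta$ and $\mu$ with $r^2(\mu)=\log(ep)$ and $\Delta_\gamma(\mu,k(\mu))=0$ as follows. Given any ball with coverage at least $1/2$ on $\Theta$, such a $\mu$ can be chosen so that $P_\mu(\tilde\rho^2\ge p^{1/3}-10)\ge1/9$.*

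*Limitations.* The necessity in Theorem 3 uses an exponential bound, for either coverage or size. We do not characterize the classes for which both are required only with fixed probabilities. When $x$ is much smaller than $r^2(\mu)$, particular classes may admit smaller balls. For instance, for $\Theta=V$ our bound on the squared radius is of order $\sqrt{NK}+K$, whereas [3] gives $\sqrt N+r^2$ at fixed confidence. One can report the smaller of the two balls and add their error probabilities. Unlike [3, 4], we rely on normal errors.

*Computation.* Finding $\pi_F$ is a convex quadratic problem over probability measures. We make no claim that the ball can be computed efficiently.

**5. Proof of Theorem 1.** We begin with three lemmas. Put $\ell_u(z)=\exp\{\sqrt\gamma\langle u,z\rangle-\gamma\|u\|^2/2\}$. In $L^2$ of the standard normal law,
$$\langle\ell_u,\ell_{u'}\rangle_{L^2}=e^{\gamma\langle u,u'\rangle},\qquad\Big\|\int\ell_u\,d\pi\Big\|_{L^2}^2=e^{\mathcal E_\gamma(\pi)}. \tag{5.1}$$

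**Lemma 1.** *Let $\gamma,k>0$, and let $\pi\in\mathcal P(V)$ have mean $\bar u$ and satisfy $\mathcal E_\gamma(\pi)\le k$.*

(a) *$\gamma\|\bar u\|^2\le\mathcal E_\gamma(\pi)$.*

(b) *$\int e^{\gamma\langle u,w\rangle}d\pi(u)\le e^{k/2+\gamma\|w\|^2/2}$ for all $w\in V$.*

(c) *$\gamma\int\|Qu\|^2d\pi\le3\sqrt{dk}+4k$ for every orthogonal projection $Q$ of rank $d\geq1$. Hence $\gamma\Delta_\gamma^2(\nu,k)\le3\sqrt{Nk}+4k$.*

(d) *For all $\nu,\mu\in V$,*
$$\Delta_\gamma(\nu,k)\le\Delta_\gamma\big(\mu,(\sqrt k+\sqrt\gamma\|\nu-\mu\|)^2\big)+\|\nu-\mu\|.$$

PROOF. Part (a) is Jensen's inequality. Part (b) follows from (5.1) and the Cauchy–Schwarz inequality.

For (c), let $u\sim\pi$. By Jensen's inequality and (5.1), the Kullback–Leibler divergence of the law of $\sqrt\gamma u+Z$ from that of $Z$ is at most $k$. The variational formula for the divergence gives, for $0<\lambda\le1/4$,
$$\lambda\gamma\int\|Qu\|^2d\pi\le k+\log Ee^{\lambda(\|QZ\|^2-d)}\le k+2d\lambda^2.$$
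Take $\lambda=\min(1/4,\sqrt{k/d})$.

For (d), suppose that $\pi\in\mathcal P(\Theta-\nu)$ and let $w=\nu-\mu$. Define $\pi'\in\mathcal P(\Theta-\mu)$ by $\pi'(\{u+w\})\propto\pi(\{u\})e^{-\gamma\langle w,u\rangle}$. By Jensen's inequality and (a),
$$\mathcal E_\gamma(\pi')=\mathcal E_\gamma(\pi)+\gamma\|w\|^2-2\log\int e^{-\gamma\langle w,u\rangle}d\pi\le k+\gamma\|w\|^2+2\gamma\langle w,\bar u\rangle\le(\sqrt k+\sqrt\gamma\|w\|)^2.$$
Since $\|u\|\le\|u+w\|+\|w\|$, the claim follows. □

We use Borell's inequality [8] in the following form. Let $G\ge0$ be measurable, and put $\mathsf T_\gamma G(z)=EG(\sqrt\gamma z+\sqrt{1-\gamma}Z)$ and $\|G\|_b=(EG(Z)^b)^{1/b}$. For nonzero $b'<b<1$ and $\gamma\le(1-b)/(1-b')$,
$$\|\mathsf T_\gamma G\|_{b'}\ge\|G\|_b. \tag{5.2}$$

**Lemma 2.** *Let $0<\gamma<1/2$ and $\emptyset\ne F\subseteq V$. There is a probability measure $\pi_F$ on the closure of $F$, with energy $\mathcal E_\gamma(F)$, for which (2.3) satisfies*
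$$E\varphi_F(Z)=1,\qquad\sup_{u\in F}E\,\varphi_F(u+Z)^{-q}\le e^{-q\mathcal E_\gamma(F)}.$$

PROOF. Write $\mathcal E=\mathcal E_\gamma(F)$. Let $g$ be the element of least norm in the closed convex hull of $\{\ell_u:u\in F\}$ in $L^2$. By (5.1) and the Hilbert projection theorem, $\|g\|_{L^2}^2=e^{\mathcal E}$ and
$$Eg(\sqrt\gamma u+Z)=\langle g,\ell_u\rangle_{L^2}\ge e^{\mathcal E}\qquad\text{for all }u\in F. \tag{5.3}$$

Take a minimizing sequence $\pi_m\in\mathcal P(F)$. By the parallelogram law, $\int\ell_u\,d\pi_m\to g$ in $L^2$. The sequence is tight by Lemma 1(b), so a subsequence converges weakly to some $\pi_F$. For each $z$, the map $u\mapsto\ell_u(z)$ is bounded and continuous. Hence $g=\int\ell_u\,d\pi_F$ almost everywhere, and $\pi_F$ has energy $\mathcal E$.

We have
$$\ell_u\ell_{u'}=e^{\gamma\langle u,u'\rangle}\ell_{u+u'},\qquad \mathsf T_\gamma\ell_w(z)=e^{\gamma\langle w,z\rangle-\gamma^2\|w\|^2/2}.$$
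Therefore $\varphi_F=e^{-\mathcal E}\,\mathsf T_\gamma(g^2)$, and in particular $E\varphi_F(Z)=1$.

For $u\in F$, put $G(z)=e^{-\mathcal E}g^2(\sqrt\gamma u+z)$. Then $\mathsf T_\gamma G(z)=\varphi_F(u+z)$, and $\|G\|_{1/2}\ge e^{\mathcal E}$ by (5.3). Apply (5.2) with $b=1/2$ and $b'=-q$, for which $(1-b)/(1-b')=\gamma$. □

**Lemma 3.** *Suppose that a random vector $\xi$ satisfies $Ee^{\langle w,\xi\rangle}\le A_0e^{\|w\|^2/2}$ for all $w\in V$. For $y>0$, with probability at least $1-2A_0e^{-y}$,*
$$\|H_I\xi\|^2\le6\Lambda_I+3y\qquad\text{for all }I\in\mathcal I.$$

PROOF. Integrating the hypothesis over $w=\sqrt{2/3}\,H_IZ$ gives $Ee^{\|H_I\xi\|^2/3}\le A_03^{|I|/2}$. There are at most $e^{\Lambda_I}$ sets of size $|I|$, and $\Lambda_I\ge|I|$. By Markov's inequality, the failure probability is at most $A_0e^{-y}\sum_{s\ge1}(\sqrt3/e)^s\le2A_0e^{-y}$. □

PROOF OF THEOREM 1. Fix $\mu\in V$ and $y\ge x$, and let $K=r^2(\mu)+y$. Let $\Omega_y$ be the event of Lemma 3 for $\xi=\varepsilon$, so that $P_\mu(\Omega_y^c)\le2e^{-y}$.

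We first control the center, by the standard argument of Birgé and Massart [7]. Let $J$ be a 1-oracle of $\mu$, and take $U$ from (2.1) for $\hat I$ and $J$. Put $D=\|\hat\mu-\mu\|$, $b=\|\mu-H_J\mu\|$ and $\zeta=\|H_U\varepsilon\|$. The definition of $\hat I$ gives
$$D^2+19\Lambda_{\hat I}\le b^2+19\Lambda_J+2\zeta(D+b)\le2b^2+19\Lambda_J+D^2/2+3\zeta^2.$$
On $\Omega_y$ we have $\zeta^2\le6(\Lambda_{\hat I}+\Lambda_J)+3y$. Also $\|\hat\nu-\hat\mu\|^2\le\Lambda_{\hat I}/4$. Consequently, on $\Omega_y$,
$$D^2/2+\Lambda_{\hat I}\le37K,\qquad\|\hat\nu-\mu\|^2\le148K. \tag{5.4}$$

Next we count lattice points locally, as in Birgé [6]. On $\Omega_y$, the pair $(\hat I,\hat\nu)$ belongs to the nonrandom set
$$\mathcal C_y=\{(I,\nu):I\in\mathcal I,\ \nu\in\mathcal N_I,\ \|\nu-H_I\mu\|^2\le13(\Lambda_I+y)\}.$$
For real $z$ we have $\sum_{m\in\mathbb Z}e^{-(m-z)^2}\le1+\sqrt\pi<3$. Thus each $I$ occurs in at most $3^{|I|}e^{13(\Lambda_I+y)}\le e^{15(\Lambda_I+y)}$ pairs, and
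$$\sum_{(I,\nu)\in\mathcal C_y}e^{-17(\Lambda_I+y)}\le e^{-2y}\sum_{s\ge1}e^{-s}\le e^{-y}. \tag{5.5}$$

For coverage, let $\mu\in\Theta$ and $y=x$. If $\mu\notin B(\hat\mu,\hat\rho)$, then $\mu-\hat\nu\in F_{\hat\nu,\hat\jmath}$ and $T_{\hat\nu,\hat\jmath}\le e^{\hat\jmath/2}$. For fixed $(\nu,j)$ with $\mu-\nu\in F_{\nu,j}$, Lemma 2 gives
$$P_\mu(T_{\nu,j}\le e^{j/2})\le e^{qj/2}e^{-qj}=e^{-qj/2}.$$
By the choice of $A$, the sum of these bounds over $j\ge A(\Lambda_I+x)$ is at most $e^{-17(\Lambda_I+x)}$. Summing over $\mathcal C_x$ by (5.5) and adding $P_\mu(\Omega_x^c)$ proves (3.1).

For size, let $j_*=\lceil\max(38A,2880)K\rceil$. Consider $(I,\nu)\in\mathcal C_y$ with $\Lambda_I\le37K$ and $\|\nu-\mu\|^2\le148K$. By the Cauchy–Schwarz and Markov inequalities,
$$P_\mu(T_{\nu,j_*}>e^{j_*/2})\le e^{\|\mu-\nu\|^2/2}P_\nu(T_{\nu,j_*}>e^{j_*/2})^{1/2}\le e^{74K-j_*/4}\le e^{-17(\Lambda_I+y)}.$$
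On $\Omega_y$ we also have $j_*\ge A(\Lambda_{\hat I}+x)$. By (5.5), both (5.4) and $\hat\jmath\le j_*$ hold with probability at least $1-3e^{-y}$. On that event,
$$\hat\rho\le\Delta_\gamma(\hat\nu,j_*)+\sqrt{37K}/2,$$
and Lemma 1(d) with (5.4) yields (3.2). □

**6. Proof of Theorem 2.** By translation, let $\nu=0$. We may assume that $\Delta_\gamma(0,k)>0$. Take $\pi\in\mathcal P(\Theta)$ with $\mathcal E_\gamma(\pi)\le k$ and $\|u\|\ge R$ on its support. Call a ball *small* if its squared radius is below $R^2-10k/\beta$. It suffices to prove both claims for the event $S_R$ that the given ball $\tilde B$ is small, and then let $R\uparrow\Delta_\gamma(0,k)$.

For a set $D\subseteq V$, write
$$m_D(z)=\int_De^{\langle u,z\rangle-\|u\|^2/2}\,d\pi(u),\qquad m=m_V,\qquad\pi_z(D)=m_D(z)/m(z).$$
Thus $m$ is the density of $P_\pi=\int P_u\,d\pi$ with respect to $P_0$, and $\pi_z$ is the posterior. Energies are nonnegative, so
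$$E_0m^2(Y)\le E_0\big[m^2(Y)e^{\mathcal E_\beta(\pi_Y)}\big]=e^{\mathcal E_{1+\beta}(\pi)}\le e^k. \tag{6.1}$$

Consider the closed set
$$G=\{z:m(z)\ge1/8,\ e^{\mathcal E_\beta(\pi_z)}\le64e^k\}.$$
Clearly $P_\pi(m<1/8)\le1/8$. On $\{m\ge1/8\}$ we have $m\le8m^2$, so (6.1) gives $P_\pi(\{m\ge1/8\}\setminus G)\le1/8$. Hence $P_\pi(G)\ge3/4$. The Cauchy–Schwarz inequality and (6.1) then give $P_0(G)\ge(9/16)e^{-k}\ge e^{-2k}$.

Let $z\in G$ and $\pi_z(D)\ge1/8$. Then $\mathcal E_\beta(\pi_z(\cdot\mid D))\le k+\log4096\le10k$. By Lemma 1(a),
$$\Big\|\int u\,d\pi_z(u\mid D)\Big\|^2\le10k/\beta. \tag{6.2}$$
The total variance of this conditional law is therefore at least $R^2-10k/\beta$. A law on a ball has total variance at most the squared radius. It follows that
$$\pi_z(B)<1/8\qquad\text{for every }z\in G\text{ and every small ball }B. \tag{6.3}$$

For (i), averaging the coverage over $\pi$ and using (6.3) gives
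$$1/2\le E_\pi\,\pi_Y(\tilde B)\le P_\pi(S_R^c)+1/4+1/8.$$
Thus
$$P_\pi(S_R^c)\ge1/8. \tag{6.4}$$
By the Cauchy–Schwarz inequality and (6.1), $P_0(S_R^c)\ge e^{-k}/64$.

For (ii), we adapt Talagrand's method for lower tails of partition functions; see Carmona and Hu [10]. Let $B$ be small, $z\in G$ and $z'\in V$. By (6.3), Jensen's inequality and (6.2) with $D=B^c$,
$$m_{B^c}(z')=m_{B^c}(z)\int e^{\langle u,z'-z\rangle}d\pi_z(u\mid B^c)\ge\frac7{64}\exp\big\{-\sqrt{10k/\beta}\,\|z'-z\|\big\}.$$
Maurey's inequality [16] states that $E_0\exp\{\mathrm{dist}^2(Y,G)/4\}\le1/P_0(G)$. Hence $\mathrm{dist}^2(Y,G)\le12k$ with $P_0$-probability at least $1-e^{-k}$. On this event, $m_{B^c}(Y)\ge e^{-11k/\sqrt\beta}/10$ simultaneously for all small $B$. Therefore
$$\alpha\ge\int P_u(u\notin\tilde B)\,d\pi(u)=E_0\,m_{\tilde B^c}(Y)\ge\tfrac1{10}e^{-11k/\sqrt\beta}\big(P_0(S_R)-e^{-k}\big).$$
Both arguments are unchanged if $\tilde B$ also depends on an independent random variable. □

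**7. Proofs of Corollary 1 and Theorem 3.**

PROOF OF COROLLARY 1. Let $C=C(1/4)$ and $R=\Delta_{1/4}(\mu,2Cx)$. Part (i) is (3.2) with $y=x$.

Jensen's inequality gives $\mathcal E_{\gamma/h}(\pi)\le\mathcal E_\gamma(\pi)/h$ for $h\ge1$. With $h=24C$ and $a^2=8h$, we obtain $R\le\Delta_{2/a^2}(\mu,x/12)$.

Dividing observations of noise level $a$ by $a$ gives unit noise and the class $\Theta/a$. Its deception radius $\Delta_2(\mu/a,x/12)$ is at least $R/a$. Theorem 2(ii), with $\beta=1$, $k=x/12$ and $\alpha=3e^{-x}$, proves (ii).

For (iii), put $\mu_a=\mu_0+(\mu-\mu_0)/a$. Then $(\Theta-\mu)/a\subseteq\Theta-\mu_a$, so $\Delta_2(\mu_a,x/12)\ge R/a$ for the class $\Theta$ itself. Apply Theorem 2(ii) again. □

PROOF OF THEOREM 3. Part (i) follows from Theorem 1, since $\Delta_\gamma^2(\mu,CK)\le MCK$.

For (ii), fix $\nu$ and $k\ge r^2(\nu)\ge1$, and let $S$ be as in Theorem 2. Under (a), take $y=k+6$. Since $3e^{-y}<e^{-k}/64$, the event $S^c$ meets $\{\tilde\rho^2\le L(r^2(\nu)+y)\}$. Hence
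$$\Delta_\gamma^2(\nu,k)\le(8L+10/\beta)k.$$

Under (b), take $x=(6+11/\sqrt\beta)k$. Then $P_\nu(S)\le e^{-k}+30e^{-6k}<1/2$, so $S^c$ meets $\{\tilde\rho^2\le L(r^2(\nu)+x)\}$. Hence
$$\Delta_\gamma^2(\nu,k)\le\{(7+11/\sqrt\beta)L+10/\beta\}k.\qquad\square$$

**8. Proof of Theorem 4.** Let $\Theta$ be the class in question. Fix $\nu$, $k\ge r^2(\nu)$ and $\pi\in\mathcal P(\Theta-\nu)$ with $\mathcal E_\gamma(\pi)\le k$. We must find a support point whose squared norm is at most the stated multiple of $k$.

By Lemma 1(b), Lemma 3 applies to $\xi=\sqrt\gamma u$, $u\sim\pi$, with $A_0=e^{k/2}$. Taking $y=k/2+1$, we find a support point $u$ with
$$\gamma\|H_Uu\|^2\le6\Lambda_U+5k\qquad\text{for all }U\in\mathcal I.$$
Let $\mu=\nu+u\in\Theta$, and let $I$ be a 1-oracle of $\nu$. Then $\Lambda_I\le k$ and $\|\nu-H_I\nu\|^2\le k$. For any $J\in\mathcal I$, with $U$ from (2.1),
$$\gamma\|H_Uu\|^2\le6\Lambda_J+11k,\qquad\|u\|\le\|H_Uu\|+\|\mu-H_J\mu\|+\sqrt k. \tag{8.1}$$

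For (i), let $J$ be a $\tau$-oracle of $\mu$ with $\|\mu-H_J\mu\|^2\le t\Lambda_J$. Comparing $J$ with $I$ and using $L_J\subseteq L_U$ gives
$$\tau\Lambda_J\le\tau\Lambda_I+\|(H_U-H_I)\mu\|^2\le\tau k+\Big(\sqrt{(6\Lambda_J+11k)/\gamma}+\sqrt k\Big)^2.$$
Since $\tau>6/\gamma$, this forces $\Lambda_J\le C(\gamma,\tau)k$. Now (8.1) bounds $\|u\|^2$ by a multiple of $(1+t)k$.

For (ii), we first show that $d\le C(\gamma,\eta)k$. This is clear if $k>\eta d/4$. Otherwise $r_Q(\nu)\le r(\nu)\le\sqrt{\eta d}/2$, and every support point $v$ of $\pi$ satisfies
$$\|Qv\|\ge r_Q(\nu+v)-r_Q(\nu)\ge\sqrt{\eta d}/2.$$
Lemma 1(c) then gives $\gamma\eta d/4\le3\sqrt{dk}+4k$, which proves the claim. Finally, use (8.1) with a 1-oracle $J$ of $\mu$, for which $\|\mu-H_J\mu\|^2+\Lambda_J\le td$.

For (iii), one of the translated classes has $\pi$-mass at least $(ep)^{-D}$. Conditioning on it raises the energy by at most $2D\log(ep)\le2Dk$. Apply its energy restriction at level $(1+2D)k$. □

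**9. Proof of Proposition 1.** Let $\delta=p^{-1/3}$ and $W=\{-\delta,\delta\}^p$. The uniform law on $W$ has $\mathcal E_2=p\log\cosh(2\delta^2)\to0$. By (6.1), the corresponding mixture approaches $P_0$ in total variation. Apply (6.4) with $\gamma=2$ and $k=1$. For large $p$ and any $v$, a ball with coverage at least $1/2$ on $v+W$ then satisfies
$$2^{-p}\sum_{w\in W}P_{v+w}(\tilde\rho^2\ge p^{1/3}-10)\ge1/8. \tag{9.1}$$

We also need a standard fact on a single spike. If $\lambda^2=2h\log m$ with fixed $0<h<1$, the uniform mixture of the laws $N_m(\lambda e_i,\mathrm I)$ approaches $N_m(0,\mathrm I)$ in total variation. Indeed, choose $b\in(1,2]$ with $bh<1$. The von Bahr–Esseen inequality [19] states that $E|\sum\xi_i|^b\le2\sum E|\xi_i|^b$ for independent centered variables. It bounds the $b$th absolute central moment of the likelihood ratio by $8m^{(b-1)(bh-1)}$, which tends to zero.

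For (a), take $\Theta=W$ and $\lambda^2=\log p$. By (9.1) and the two approximations, some $\mu=\lambda e_i$ satisfies the probability bound for large $p$. We have $r^2(\mu)=\log(ep)$. Every law on $W-\mu$ has a mean of norm at least $\lambda-\delta$. By Lemma 1(a), its energy exceeds $\gamma r^2(\mu)/2$ for large $p$, so the deception radius is zero.

For (b), take $\mu=0$, $h\in(1/(2\gamma),1)$ and $p=sm$, with $s$ fixed. Split the coordinates into $s$ blocks of length $m$. Let $\Theta$ be the union of the sets $v+W$, where $v$ has exactly one nonzero entry in each block, equal to $\lambda=\sqrt{2h\log m}$.

The uniform mixture over $\Theta$ approaches $P_0$ in total variation. This follows from the two approximations, because that distance is subadditive over products and decreases under convolution. Averaging (9.1) over $v$ gives the probability bound.

The $m^s$ sets $v+W$ are disjoint for large $m$. Applying Lemma 1(a) within each, we get, for all $\pi\in\mathcal P(\Theta)$,
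$$e^{\mathcal E_\gamma(\pi)}\ge\sum_v\pi(v+W)^2e^{\gamma s(\lambda-\delta)^2}\ge m^{-s}e^{\gamma s(\lambda-\delta)^2}.$$
Thus $\mathcal E_\gamma(\Theta)\ge s(2\gamma h-1-o(1))\log m$. For a sufficiently large fixed $s$, this eventually exceeds $Cr^2(0)=C\log(ep)$. The deception radius is again zero. □

REFERENCES

[1] BARAUD, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32** 528–551.

[2] BELITSER, E. and GHOSAL, S. (2020). Empirical Bayes oracle uncertainty quantification for regression. *Ann. Statist.* **48** 3113–3137, with supplement.

[3] BELITSER, E. and NURUSHEV, N. (2019). General framework for projection structures. arXiv:1904.01003.

[4] BELITSER, E. and NURUSHEV, N. (2020). Needles and straw in a haystack: Robust confidence for possibly sparse sequences. *Bernoulli* **26** 191–225.

[5] BENJAMINI, I., PEMANTLE, R. and PERES, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.* **23** 1332–1346.

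[6] BIRGÉ, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273–325.

[7] BIRGÉ, L. and MASSART, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

[8] BORELL, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[9] CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34** 202–228.

[10] CARMONA, P. and HU, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* **124** 431–457.

[11] CASTILLO, I. and SZABÓ, B. (2020). Spike and slab empirical Bayes sparse credible sets. *Bernoulli* **26** 127–158.

[12] GRÜNWALD, P., DE HEIDE, R. and KOOLEN, W. (2024). Safe testing. *J. R. Stat. Soc. Ser. B* **86** 1091–1128.

[13] INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

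[14] LI, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17** 1001–1008.

[15] LIU, J., VAN HANDEL, R. and VERDÚ, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** 103–163.

[16] MAUREY, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* **1** 188–197.

[17] NICKL, R. and VAN DE GEER, S. (2013). Confidence sets in sparse regression. *Ann. Statist.* **41** 2852–2876.

[18] ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34** 229–253.

[19] VON BAHR, B. and ESSEEN, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36** 299–303.
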